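# Enclaves and Safe Seats: An Approximate Min–Max Theorem for Competitive Districting on Thick Planar Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a state can be divided into contiguous, population-balanced, competitive districts. Call a region an *enclave* if its population is large compared with the number of cells that border it. A politically lopsided enclave forces safe seats, because few districts can cross its border. We prove an approximate converse for planar maps that are *thick*, meaning that no cell is too populous and no small region is an enclave.

For any number $d$ of districts and slack $\eta$ at which the map is thick, a deterministic polynomial-time algorithm draws a plan with populations within a factor $1\pm\eta$ of the ideal. It also returns disjoint lopsided enclaves that account for all districts that miss competitiveness by more than $\eta$. The two directions differ by a factor $O(\eta^{-4}\log^4(d/\eta))$ in the enclave threshold and $O(1/\eta)$ in the number of seats. A gap of $\Omega(\log d)$ in the threshold is unavoidable, even on square grids. The results cover both vote-band and swing-voter competitiveness. They are asymptotic and give no guarantee of compactness.

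## 1 Introduction

A redistricting plan divides a state into connected districts of nearly equal population. A district is *competitive* if either party could win it, and *safe* otherwise. Some states instruct their mapmakers to favor competitive districts. To judge whether they have done so, one needs to know which safe seats were chosen and which were forced by where voters live.

Chuang, Hanguir and Stein [6] showed that maximizing the number of competitive districts is NP-hard, even for two districts on a grid. They also found that hill climbing makes every district competitive in North Carolina and Arizona. They attribute the contrast to the acceptability of near-optimal answers, and they leave geographically polarized states for future work. This raises three questions.

1. Which features of political geography force safe seats?
2. When those features are absent, must a competitive plan exist?
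3. Can such a plan be found efficiently, given some slack?

The statewide vote cannot answer these questions. Take a $k\times k$ grid with $k$ even and one voter per cell. If the parties alternate as on a checkerboard, there is a plan with $k^2/2$ tied districts. If one party occupies the left half and the other the right, at most $k$ districts can contain voters of both parties.

### 1.1 Contributions

We show that on thick planar maps the obstruction in the second example, a lopsided region with a short border, is approximately the only one. Thickness does not involve the votes. For fixed slack, it holds on every square grid whose cells each contain at most a $1/\operatorname{polylog}(d)$ fraction of a district, so the number of districts can be nearly linear in the number of cells.

Our main result bounds the number of safe seats from below and from above by packings of lopsided enclaves (Theorems 1 and 2). The upper bound is algorithmic. It allows slack $\eta$ in population and margin, and its enclave threshold is smaller by a factor $\kappa=O(\eta^{-4}\log^4(d/\eta))$. With the same slack, it has three consequences for thick planar maps.

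- One efficiently computable number determines, up to a factor $\kappa$, how large districts must be for all of them to be competitive.
- The algorithm's fraction of safe seats is at most $O(1/\eta)$ times that of any valid plan with at least $\kappa d$ districts.
- The narrowest attainable vote band lies between the largest enclave margins at two thresholds.

We also show that a logarithmic gap is necessary (Theorem 3).

## 2 Related Work

**Competitive and balanced districts.** DeFord, Duchin and Solomon [8] study vote-band metrics and note that plans with many competitive districts need not exist. We use the model of [6], which also gives algorithms for special cases such as paths and grids with a convexity restriction. Dharangutte et al. [9] and Chen et al. [4] approximate packings of balanced districts in planar graphs, for stars and for districts of bounded radius. Their districts need not cover the state or have equal populations.

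**Connected partitions.** Two continuous distributions in the plane can always be divided equally among $d$ convex regions [1]; see [13] for the link to gerrymandering. There, arbitrarily many districts can pass through any opening. For graphs, the closest result is due to Soltan, Yannakakis and Zussman [14]. They balance two weights between two connected parts of a 3-connected graph, and ask about more parts. The Győri–Lovász theorem, recently made algorithmic [10], balances one weight among $d$ parts of a $d$-connected graph, but planar graphs are at most 5-connected. Hettle et al. [11] balance one weight on grids. We know of no earlier criterion, necessary and approximately sufficient, for competitive plans with many districts.

**Techniques.** Chekuri, Khanna and Shepherd [2, 3] decompose planar graphs into well-linked pieces and route through grid minors. Lemma 1 is a weighted variant of their deletable-edge argument, and our potential function builds on the usual charging argument for such decompositions. We use the confluent flow theorem of Chen et al. [5], and Theorem 3 adapts their harmonic lower bound. Rotating an arc to balance two measures is classical; see [15].

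## 3 Preliminaries and Problem Formulation

### 3.1 Voting setting

A state is a connected planar graph $G=(V,E)$ with $n$ cells. Cell $v$ has $a_v$ Party A voters, $b_v$ Party B voters and $s_v$ swing voters. Its population is $p(v)=a_v+b_v+s_v$ and its margin is $m(v)=a_v-b_v$. Functions on cells extend to sets by summation. We write $W=p(V)>0$, and $N(S)$ for the set of cells outside $S$ with a neighbor in $S$. Logarithms are to base 2.

### 3.2 Districtings and Competitive Districts

Let $d\ge2$ and $P=W/d$. An *$\varepsilon$-valid $d$-districting* partitions $V$ into $d$ connected sets, each with population in $[(1-\varepsilon)P,(1+\varepsilon)P]$. As in [6], $\varepsilon<1/6$.

We treat both notions of competitiveness from [6] through a *tolerance* $t$ with $0\le t\le p$. For the vote band $\frac12\pm\delta$, where $0\le\delta\le\frac12$, take $s_v=0$ and $t=2\delta p$. For swing districts, take $t(v)=s_v$.

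**Definition 1.** A set $S$ is *$x$-competitive* if $|m(S)|\le t(S)+x\,p(S)$. A district is *competitive* if it is $0$-competitive, and *safe* otherwise.

Fix a rational slack $0<\eta<1/6$. A set is *lopsided* if it is not $(\eta/4)$-competitive.

### 3.3 Enclaves and Thick Maps

**Definition 2.** A set $S$, not necessarily connected, is an *$r$-enclave* if $p(S)>r\,|N(S)|$. Let $L(r)$ be the largest total population of pairwise disjoint lopsided $r$-enclaves.

For a small absolute constant $c>0$, fixed in Section 5, put
$$\ell=\lceil\log(d/\eta)\rceil,\qquad \rho=\frac{c\,\eta^3P}{\ell^4},\qquad Q=\min\Big\{\frac{3P}{\eta},\frac W2\Big\},\qquad \kappa=\frac{16P}{\eta\rho}.$$
Note that $Q\ge P$.

**Definition 3.** The map is *thick* (for $d$ and $\eta$) if every cell has population at most $\rho$ and every $\rho$-enclave has population greater than $Q$.

Some assumption is needed even for population balance: a large star with equal cells has no valid 2-districting. Thickness constrains only sets holding at most $3/\eta$ districts' worth of people. Larger regions may be joined by arbitrarily narrow passages. In Appendix A.3 we check that a square grid is thick whenever every cell has population at most $\eta\rho^2/(3P)=\Theta(\eta^7P/\ell^8)$.

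## 4 Min–Max Results

The first theorem is the easy direction. The second is our main result.

**Theorem 1 (Obstruction).** *Every $\varepsilon$-valid $d$-districting has at least $\frac{\eta}{16}\cdot L(16P/\eta)/P$ safe districts.*

**Theorem 2 (Construction).** *Given a thick planar map, a deterministic polynomial-time algorithm finds an $\eta$-valid $d$-districting and a family of pairwise disjoint lopsided $\rho$-enclaves. If these enclaves have total population $w$, then at most $2w/P\le 2L(\rho)/P$ districts fail to be $\eta$-competitive.*

We prove Theorem 2 in Section 5.

*Proof of Theorem 1.* A district that meets both $S$ and $V\setminus S$ contains a cell of $N(S)$. Such districts therefore have total population at most $2P|N(S)|$. Summing margins over districts gives
$$|m(S)|\le t(S)+2P|N(S)|+p(\text{safe districts contained in }S).\tag{1}$$
If $S$ is a lopsided $(16P/\eta)$-enclave, the last term must exceed $\eta p(S)/8$. Each district has population at most $2P$. Now sum over disjoint enclaves. ∎

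Define the *segregation* $\sigma$ as the least nonnegative number such that
$$|m(S)|\le t(S)+\sigma|N(S)|\qquad\text{for all }S\subseteq V,$$
with $\sigma=\infty$ if $V$ itself is not competitive. The function $|N(S)|=|S\cup N(S)|-|S|$ is submodular, so $\sigma$ can be computed in polynomial time by submodular minimization and binary search.

**Corollary 1 (All districts).** *If a valid plan has only competitive districts, then $P\ge\sigma/2$. Conversely, on a thick planar map with $P\ge\kappa\sigma/4$, the algorithm makes every district $\eta$-competitive.*

*Proof.* The first claim is (1). In the second, $\sigma\le\eta\rho/4$, so no $\rho$-enclave is lopsided. ∎

**Corollary 2 (Safe seats).** *Suppose the planar map is thick for $d$ and $\eta$, and some valid plan with $d'\ge\kappa d$ districts has a fraction $x$ of safe districts. Then all but a fraction $32x/\eta$ of the algorithm's $d$ districts are $\eta$-competitive.*

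*Proof.* We have $16(W/d')/\eta\le\rho$, so Theorem 1 for $d'$ gives $L(\rho)\le16xW/\eta$. Apply Theorem 2. ∎

In the vote-band model, let $\Lambda(r)$ be the maximum of $|m(S)|/(2p(S))$ over $r$-enclaves $S$. Let $\delta^*$ be the least $\delta$ for which some $\eta$-valid $d$-districting has all vote shares in $\frac12\pm\delta$.

**Corollary 3 (Narrowest band).** *On a thick planar map,*
$$\Lambda(P/\eta)-\eta\ \le\ \delta^*\ \le\ \Lambda(\rho)+\eta,$$
*and a plan meeting the upper bound can be found in polynomial time.*

*Proof.* The lower bound follows from (1). For the upper bound, run the algorithm for $\delta=1/2$ and for each smaller multiple of $\eta/2$, and keep the best plan. Thickness gives $1/\eta\le W/\rho\le n$, so there are $O(n)$ runs. One has $\Lambda(\rho)\le\delta\le\Lambda(\rho)+\eta/2$. In that run $L(\rho)=0$, so all vote shares lie in $\frac12\pm(\delta+\eta/2)$. ∎

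The factor $\kappa$ cannot be replaced by a constant.

**Theorem 3 (Logarithmic gap).** *Fix $\eta$. For arbitrarily large $d$, there is a thick square grid with a tied statewide vote and $\sigma=O(P/\log d)$ on which every $\eta$-valid $d$-districting has a district containing only Party A voters.*

The proof is in Appendix A.3. These grids have no lopsided $(4\sigma/\eta)$-enclave, so the lower bound applies to Theorem 2 as well as to Corollary 1.

## 5 Algorithm and Analysis

We prove Theorem 2 through an intermediate structure, a *hub*, which allows the voters of one region to be mixed evenly. The algorithm searches for regions with hubs that can absorb the rest of the state while growing only slightly.

### 5.1 Routings and Hubs

Consider a digraph with sinks and nonnegative vertex demands. A *routing* sends every demand to the sinks along directed paths, with splitting allowed. Its *load* is the largest amount on the paths containing any one vertex, endpoints included. A set $Z$ *blocks* $v$ if every path from $v$ to a sink meets $Z$. We use two known facts.

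- **F1 (max-flow min-cut).** Given $\lambda>0$, one can find in polynomial time either a routing of load at most $\lambda$ or a set $Z$ that blocks more than $\lambda|Z|$ demand.
- **F2 (confluent flows [5]).** Given a routing of load $\lambda$ to $k$ sinks, one can find in polynomial time a routing of load at most $(1+\ln k)\lambda$ in which each vertex sends all its flow along one arc.

If every vertex can reach a sink, we attach the unused vertices and regard the output of F2 as a spanning forest. Its trees are directed toward the sinks, and each has demand at most $(1+\ln k)\lambda$.

A *$g$-grid* in a connected graph $H$ is a partition of its vertices into connected *blocks*, indexed by $\{1,\dots,g\}^2$, such that horizontally or vertically consecutive blocks are joined by an edge. *Rows* and *columns* are the corresponding unions of blocks.

**Definition 4.** A *hub of order $g$ and load $\lambda$* consists of a $g$-grid, one *terminal* vertex in each column, and a routing of the population of $H$ to the terminals with load at most $\lambda$. Edges may be used in both directions.

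Clearly $p(H)\le\lambda g$. If $|Z|<g$, the rows and columns that avoid $Z$ lie in a single component of $H-Z$, the *main component*. Flow that starts outside it either meets $Z$ or ends at a terminal whose column meets $Z$. Hence
$$p(\text{vertices of }H\text{ outside the main component of }H-Z)\le2\lambda|Z|.\tag{2}$$

A *separation* is a pair $(V_1,V_2)$ covering all vertices, with no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$. Let $C=10^6$. The next two lemmas are proved in Appendix A.

**Lemma 1 (Hub or cut).** *Let $H$ be connected and planar, with $p(H)\ge C\beta>0$. In polynomial time one can find either a separation with $\min\{p(V_1),p(V_2)\}>\beta|V_1\cap V_2|$, or a hub of order $\lfloor p(H)/(20\beta)\rfloor$ and load $C\beta$.*

**Lemma 2 (Mixing).** *Let $H$ be planar, with a given hub of order $g\ge2$ and load $\lambda>0$. Let $\mu$ be a vertex function with $|\mu|\le p$ and $\mu(H)=0$. Let $k$ be a positive integer with $p(H)/k\ge C\lambda\log g$. In polynomial time one can partition $H$ into $k$ connected sets $D$, each satisfying*
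$$|p(D)-p(H)/k|\le C\lambda\log g\qquad\text{and}\qquad|\mu(D)|\le C\lambda\log g.$$

### 5.2 The procedure

For a small constant $\zeta\le1/(100C)$, set
$$\alpha=\frac{\zeta\eta}{\ell},\qquad\gamma=\frac{\zeta\eta P}{\ell^2},\qquad\beta=\zeta\eta\gamma,\qquad c=\zeta^4.$$
Then $\rho=\zeta\alpha\beta/\ell$. Let $\ell'=1+\log(W/\beta)$, which is $O(\ell\log(1/\zeta))$. Since $\zeta\log^2(1/\zeta)\to0$, we can fix $\zeta$ so that
$$\alpha\ell'\le\eta/8\qquad\text{and}\qquad C(C\beta+\gamma\ell')\ell'\le\eta P/10.\tag{3}$$

The algorithm maintains a set $X$ of cells, initially empty. A component $H$ of $G-X$ is *large* if $p(H)>Q$, and *small* otherwise. A *witness* for $H$ is a lopsided $\rho$-enclave $K\subseteq H$ with $p(K)\ge(1-\eta/8)p(H)$.

1. **Cut.** Apply Lemma 1 to each large component. If it returns a separation, add $V_1\cap V_2$ to $X$ and repeat this step. Otherwise every large component has a hub. Mark as *accepted* exactly those large components that are $(\eta/2)$-competitive.
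2. **Route.** Let $U$ be the set of cells outside the accepted components. In each accepted $H$, declare $q_H=\lfloor\alpha p(H)/\gamma\rfloor$ of the terminals to be sinks. Direct every edge both ways, then delete all arcs that leave an accepted component. Give each $v\in U$ demand $p(v)$, give other cells demand zero, and apply F1 with load $\gamma$. If a routing is found, stop.
3. **Accept or merge.** Otherwise F1 returns a set $Z$. If, for some unaccepted large $H$, a component of $H-Z$ is a witness, accept $H$ and return to Step 2. If not, let $S$ be the set of blocked cells outside $Z$, replace $X$ by $X'=(X\setminus S)\cup Z$, and return to Step 1.

Since $\alpha P/\gamma=\ell\ge1$, we have $q_H\ge\alpha p(H)/(2\gamma)>0$. Since $\alpha/\gamma\le1/(20\beta)$, the hub has at least $q_H$ terminals.

### 5.3 Proof of Theorem 2

We first show that the procedure stops. Let $f(v)=0$ for $v\in X$. For $v$ in a component $H$ of $G-X$, let $f(v)=\log\max\{1,2p(H)/Q\}$. Then $0\le f\le\log(2d)\le\ell$. Define
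$$\Psi(X)=|X|+\frac2\beta\sum_{v\in V}p(v)f(v).$$
Thickness gives $W\le\rho n$, so $\Psi(\emptyset)\le2W\ell/\beta\le2n$.

**Observation 1:** *A change of $X$ in Step 1 lowers $\Psi$ by at least $1$.*

Label the separation so that $p(V_1\setminus V_2)\le p(H)/2$. As $H$ is large, $f\ge1$ on $H$. So $f$ drops by at least $1$ on all of $V_1$, and it rises nowhere. Since $p(V_1)>\beta|V_1\cap V_2|$, the net decrease is at least $|V_1\cap V_2|$. This is at least $1$ because $H$ is connected.

Now consider a change of $X$ in Step 3, and put $M=p(S\cap U)$. The blocked demand exceeds $\gamma|Z|$, and $p(Z)\le\rho|Z|$. Hence
$$M>\gamma|Z|/2.\tag{4}$$
By the definition of blocking, every arc leaving $S$ ends in $Z$.

**Observation 2:** $p(S)\le5M/\alpha$.

Let $H$ be accepted. If $|Z\cap H|\ge q_H$, then $p(H)\le(2\gamma/\alpha)|Z\cap H|$. Otherwise the column of some sink avoids $Z$. The main component of $H-Z$ then contains a sink and is disjoint from $S$, so (2) gives $p(S\cap H)\le2C\beta|Z\cap H|$. In both cases $p(S\cap H)\le(2\gamma/\alpha)|Z\cap H|$. Summing and using (4), we get $p(S)\le M+4M/\alpha$.

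**Observation 3:** $M\le30\rho\,|X\cap S|$.

Let $H$ be an unaccepted component of $G-X$. Each component of $H-Z$ is either contained in $S$ or disjoint from it. There are three cases.

- $H$ is small. By thickness, no component of $H-Z$ is a $\rho$-enclave.
- $H$ is large and $2C\beta|Z\cap H|>\eta p(H)/8$. Then $p(H)<16C\zeta\gamma|Z\cap H|$.
- $H$ is large and $2C\beta|Z\cap H|\le\eta p(H)/8$. Then $|Z\cap H|$ is less than the order of the hub. By (2), the main component $K$ of $H-Z$ omits population at most $2C\beta|Z\cap H|$. Since $H$ is not $(\eta/2)$-competitive,
$$|m(K)|\ge|m(H)|-\eta p(H)/8>t(K)+\eta p(K)/4.$$
So $K$ is lopsided. It is not a witness, so it is not a $\rho$-enclave.

Thus, apart from population at most $16C\zeta\gamma|Z|$, the set $(S\cap U)\setminus X$ consists of components $K$ of $G-X-Z$ with $p(K)\le\rho|N(K)|$. No arc leaving such a $K$ was deleted, so $N(K)$ lies in $Y=Z\cup(X\cap S)$. We bound the population of these components using planarity.

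First take those with $|N(K)|\ge3$. Contracting each to a vertex gives a simple bipartite planar graph between them and $Y$, with $e=\sum_K|N(K)|$ edges. Euler's formula gives $e\le2(|Y|+e/3)$, so $e\le6|Y|$. These components have total population at most $6\rho|Y|$.

The others have at most $4|Y|$ distinct nonempty neighborhoods, because the two-element neighborhoods are the edges of a planar graph on $Y$. Each such component has population at most $2\rho$. Those sharing a neighborhood also have *total* population at most $2\rho$. Otherwise some union of them would have population in $(2\rho,4\rho]$, and would be a $\rho$-enclave of population at most $Q$. A component with empty neighborhood contributes nothing.

The total is at most $14\rho|Y|$. Adding the cells of $X\cap S$ and using (4),
$$M\le15\rho|X\cap S|+(14\rho+16C\zeta\gamma)|Z|\le15\rho|X\cap S|+\frac{\gamma|Z|}4\le15\rho|X\cap S|+\frac M2.$$

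**Observation 4:** *A change of $X$ in Step 3 lowers $\Psi$ by at least $1/2$.*

Suppose an edge joins $v\in S$ to $v'\notin S\cup Z$. Then the arc from $v$ to $v'$ was deleted. So $v$ lies in an accepted component and $v'$ lies outside it, which gives $v'\in X\setminus S\subseteq X'$. Therefore every component of $G-X'$ either lies inside $S$ or avoids $S$. In the latter case it also avoids $X$, so it lies inside a component of $G-X$.

Hence $f$ rises only on $S$. By (4) and Observations 2 and 3,
$$\Psi(X')-\Psi(X)\le-|X\cap S|+|Z|+\frac{2\ell}{\beta}p(S)\le-|X\cap S|+\frac{12\zeta M}{\rho}\le-(1-360\zeta)|X\cap S|.$$
Since $M>0$, Observation 3 shows that $X\cap S$ is nonempty. This proves Observation 4.

So $X$ changes at most $4n$ times, and at most $n$ components are accepted between changes. The procedure stops in polynomial time, with a routing in Step 2.

**Absorbing the remaining cells.** Some component is accepted, since otherwise positive demand would have no sink. As $G$ is connected, every cell can reach a sink. There are at most $W/\beta$ sinks, so F2 gives a spanning forest whose trees have demand at most $\gamma\ell'$.

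Attach each cell of $U$ to the first cell of an accepted component on its forest path. A cell together with the cells attached to it is connected. Let $p',m',t'$ be the totals of $p,m,t$ over this set.

No arc leaves an accepted $H$, so all population attached to $H$ belongs to its $q_H$ trees. By (3),
$$p'(H)\le p(H)+q_H\gamma\ell'\le(1+\eta/8)\,p(H).\tag{5}$$
Sending the attached population onward along the forest makes the hub of $H$ a hub for $p'$, with load $C\beta+\gamma\ell'$. By (3), the error term in Lemma 2 is then at most $\eta P/10$.

**Drawing the districts.** Round each $p'(H)/P$ up or down to an integer $d_H$ so that $\sum_Hd_H=d$. If $Q=W/2$, there is only one large component and no rounding occurs. Otherwise $d_H\ge3/\eta-1\ge2/\eta$. In both cases $|p'(H)/d_H-P|\le\eta P/2$.

Apply Lemma 2 to each accepted $H$, with population $p'$, with $k=d_H$, and with $\mu$ as chosen below. Restoring the attached cells gives an $\eta$-valid $d$-districting.

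If $H$ has a witness $K$, take $\mu=0$. By (5),
$$d_H\le\frac{1+\eta/8}{(1-\eta/8)(1-\eta/2)}\cdot\frac{p(K)}P\le\frac{2p(K)}P.$$
The witnesses are pairwise disjoint, and they are the enclaves we output.

Otherwise $H$ is $(\eta/2)$-competitive. Put $\tau=t'+\frac58\eta p'$. By (5), $|m'(H)|\le\tau(H)$, so $\xi=m'(H)/\tau(H)$ lies in $[-1,1]$. Take $\mu=(m'-\xi\tau)/3$, which satisfies $|\mu|\le p'$ and $\mu(H)=0$. Every resulting district $D$ has $p(D)\ge5P/6$, and so
$$|m(D)|\le t(D)+\tfrac58\eta\,p(D)+\tfrac3{10}\eta P\le t(D)+\eta\,p(D).\qquad∎$$

## 6 Discussion

The algorithm explains its safe seats by exhibiting lopsided regions with short borders. Because the thresholds in Theorems 1 and 2 differ, these regions prove that safe seats are forced in plans with $\kappa d$ districts. They need not prove it for $d$ itself.

For the narrowest vote band, this distinction matters at only a few scales. Suppose a map is thick for $d_1<d_2<\cdots$, where $d_{i+1}\ge\kappa(d_i)\,d_i$. The corresponding intervals $[\rho,P/\eta]$ are disjoint, and $\Lambda$ is monotone with values in $[0,\frac12]$. So for all but at most $1/(2\eta)$ of the $d_i$, Corollary 3 gives a band within $3\eta$ of the optimum for the same number of districts.

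Our constants are far too large to apply to the precinct graphs in [6], and we do not analyze their hill-climbing procedure. Our districts may also be long and thin. The segregation $\sigma$ is nevertheless computable on any map, and the necessary condition $P\ge\sigma/2$ has no hidden constant.

## 7 Conclusion

On thick planar maps, with slack in population and margin, lopsided enclaves are the only obstruction to competitive districting, up to a polylogarithmic change of scale. For fixed slack, the correct factor lies between $\log d$ and $\log^4d$. We leave open its exact order, and whether a similar theorem holds under a compactness constraint.

## A Further Proofs

We measure distances between blocks in the $\ell_\infty$ norm on their indices, and use two more standard facts.

- **F3 ([12]; [7, Theorem 7.23]).** Given a planar graph and an integer $g$, one can find in polynomial time either a $g\times g$ grid minor or a tree decomposition of width at most $5g$. In a connected graph, the minor extends to a $g$-grid. The decomposition has a bag, of size at most $6g$, whose removal leaves at most half of the population in each component.
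- **F4.** In a $g$-grid of a planar graph with $g\ge4$, a block off the border is adjacent only to blocks at distance $1$.

To see F4, contract the blocks. The grid is a subdivision of a 3-connected graph, so its embedding is unique, and each additional edge lies in one of its faces.

### A.1 Finding a Hub

*Proof of Lemma 1.* In this proof, write
$$W=p(H),\qquad g=\Big\lfloor\frac W{20\beta}\Big\rfloor,\qquad h=\Big\lfloor\frac g{1000}\Big\rfloor,\qquad\lambda=\frac{4W}h,\qquad\theta=\frac W{100g}.$$
Then $h\ge50$ and $\beta\le\lambda\le C\beta$.

A *split* of a spanning subgraph $H'$ is a pair $(Z,Y)$ of vertex sets such that every component of $H'-Z$ has population at most $W/2$ outside $Y$. Its *cost* is $|Z|+p(Y)/\theta$.

Start with $H'=H$ and apply F3 to $H'$. Suppose it returns a $g$-grid, which is also a $g$-grid of $H$. Choose a terminal in each column and apply F1 in $H$ with load $\lambda$. A routing gives the required hub.

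Otherwise a set $Z_0$, of size $s$, blocks a set $V_1\supseteq Z_0$ with $p(V_1)>\lambda s$. In particular $s<h/4$. Let $V_2=(V(H)\setminus V_1)\cup Z_0$. Then $(V_1,V_2)$ is a separation. The main component of $H-Z_0$ contains a terminal, so it lies in $V_2\setminus V_1$. If $p(V_2)>\beta s$, return this separation. Otherwise $p(V_2)\le W/2$, and we use the following claim.

**Claim.** *We can find an edge $e$ such that $H'-e$ is connected and any split of $H'-e$ can be efficiently converted into a split of $H'$ of no greater cost.*

Consider the $(g-2h-2)^2$ blocks $o$ whose ball of radius $h$ avoids the border. Sum over blocks $\Gamma$ to define
$$\Phi(o)=\sum_{\operatorname{dist}(o,\Gamma)\le h}\frac{p(\Gamma)}{\max\{1,\operatorname{dist}(o,\Gamma)\}}.$$
At most $8i$ blocks lie at distance $i\ge1$ from a given block. So the average of $\Phi$ is at most $(8h+1)W/(g-2h-2)^2\le\theta$. Choose $o$ with $\Phi(o)\le\theta$. For $1\le i\le h$, its ball of radius $i$ has population at most $\theta i$.

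Let $R_1$ be the ball of radius $1$. For $2\le i\le h$, let $R_i$ be the ring of blocks at distance $i$. Choose $e$ on a cycle of $H'[R_1]$. Then $H'-e$ is connected, and so is each $R_i$ in $H'-e$. Given a split $(Z,Y)$ of $H'-e$, there are three cases.

- *$Z$ avoids $R_1$.* Restoring $e$ changes no component, so $(Z,Y)$ is a split of $H'$.
- *$Z$ meets $R_1,\dots,R_{i-1}$ and avoids $R_i$, where $2\le i\le h$.* Let $D=R_1\cup\dots\cup R_{i-1}$ and take $(Z\setminus D,\,Y\cup D)$. The cost does not rise, because $|Z\cap D|\ge i-1\ge p(D)/\theta$. By F4, any excursion of a path into $D$ can be rerouted through $R_i$. So each component of $H'-(Z\setminus D)$, with $D$ removed, lies in one component of $H'-e-Z$.
- *$Z$ meets every $R_i$.* At least $h-2s\ge s+1$ of the $R_i$ with $i>s$ avoid $Z_0$. Each of these meets a row that avoids $Z_0$, and so lies in $V_2\setminus V_1$. Thus $|Z\setminus V_1|\ge s+1$. Replace $Z\setminus V_1$ by $Z_0$ and one end of $e$. The cost does not rise. Each resulting component of $H'$ lies in $V_2$ or in a component of $H'-e-Z$.

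This proves the claim. Delete $e$ from $H'$ and repeat.

If no hub or separation is returned, F3 eventually gives a split of cost at most $6g$. Restoring the deleted edges in reverse order yields a split $(Z,Y)$ of $H$ of cost at most $6g$. Each component of $H-Z$ has population at most $W/2+6g\theta<2W/3$.

Group these components greedily, largest first, into two classes of population at most $2W/3$ each, and add $Z$ to both. This is a separation whose sides each have population at least $W/3>6g\beta\ge\beta|Z|$. ∎

### A.2 Mixing Around a Hub

The idea is to hang the population in light trees from nested cycles of the grid, and to remove one district along each cycle.

*Proof of Lemma 2.* Assume $k\ge2$. In this proof, write $P=p(H)/k$ and $u=\lfloor g/8\rfloor$. Since $p(H)\le\lambda g$, we have $g\ge Ck$, so $k\le u/8$.

**Choosing the cycles.** Given a nonnegative sequence and $y>0$, call an interval of indices *heavy* if its sum exceeds $y$ times its length. Call an index *$y$-calm* if it lies in no heavy interval. A minimal cover by intervals covers each index at most twice. So heavy intervals contained in a range with sum $T$ cover at most $2T/y$ indices. This is the usual proof of the Hardy–Littlewood maximal inequality.

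Apply this to the row populations with $y=32\lambda$. At most $g/16<u$ rows are not calm, so there is a calm row $a$ with $2u<a\le3u$. Define *layers* as follows:

- $R_0$ consists of the blocks $(a,b)$ with $2u<b\le3u$;
- for $1\le j\le u$, $R_j$ is the cycle of blocks at distance $j$ from $R_0$;
- $R_{u+1}$ is everything else.

By F4, each edge joins equal or consecutive layers. Since row $a$ is calm,
$$p(R_0\cup\dots\cup R_j)\le32\lambda(2j+1)\qquad(0\le j\le u).\tag{6}$$

Now consider the sequence $p(R_0),\dots,p(R_u)$ with $y=512\lambda$. By (6), a heavy interval that meets $[0,J]$ must end before $2J$. So $0$ is calm. The indices below $2J$ have sum at most $128\lambda J$, so at most $J/2$ indices in $[1,J]$ are not calm. We can therefore choose calm indices $0=j_0<j_1<\dots<j_k$ with $j_i\le2i\le u/4$. Call the layers $R_{j_i}$ *belts*.

**Building the trees.** Form a digraph by contracting each block of each belt to a node, and directing edges as follows.

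- Inside a belt other than $R_0$, keep only the edges of its cycle of blocks, in both directions. Inside $R_0$, keep no edges.
- Direct each edge between a belt and another layer toward the layer of smaller index.
- Direct all other edges both ways.

The nodes of $R_0$ are the sinks. For each $b$ with $2u<b\le3u$, the blocks $(a+j,b)$ with $0\le j\le u$ form a *spoke*. The $u$ spokes are disjoint, and every node of a spoke can reach a sink within that spoke. Each of $R_1,\dots,R_u$ is strongly connected and meets every spoke. Since $H$ is connected, every node can reach a sink.

We claim that every node set $Z$ blocks population at most $1536\lambda|Z|$. If $|Z|\ge u/2$, this follows from $p(H)\le\lambda g$. Otherwise some spoke avoids $Z$. Call $j\le u$ *clean* if $R_j$ avoids $Z$. No node of a clean layer is blocked.

Let $I$ be a maximal interval of indices in $[0,u+1]$ that are not clean, and let $Z_I$ be the part of $Z$ in those layers. Let $I^+$ be $I$ together with its neighboring indices in $[0,u+1]$.

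- Suppose $I^+$ contains some $j_i$. Since $j_i\le u/4$ and $|Z|<u/2$, we have $I^+\subseteq[0,u]$, and so $|I|\le|Z_I|$. As $j_i$ is calm, the layers of $I$ have population at most $512\lambda(|I|+2)\le1536\lambda|Z_I|$.
- Otherwise the layers of $I^+$ are uncontracted, and all edges among them go both ways. Let $v\notin Z$ be a blocked vertex in a layer of $I$. Its component in $H-Z_I$ cannot reach a clean layer, so it stays in the layers of $I$ and misses $R_0$. The main component of $H-Z_I$ meets $R_0$, since one of the $u$ columns through $R_0$ avoids $Z_I$. By (2), the blocked population in the layers of $I$ is at most $2\lambda|Z_I|$.

Summing over $I$ proves the claim. By F1 and F2, there is a spanning forest directed toward $R_0$ whose trees have population at most
$$\omega=1536\lambda(1+\ln g).$$
Note that $25\omega\le C\lambda\log g\le P$.

**Removing the districts.** Let $U_k$ be the set of all nodes. For $i=k,\dots,2$ we choose a connected set $D_i\subseteq U_i$ and put $U_{i-1}=U_i\setminus D_i$. We maintain three properties:

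1. $U_i$ contains $R_0,\dots,R_{j_i}$;
2. $U_i$ contains the forest parent of each of its non-sink nodes;
3. $|p(U_i)-iP|\le2\omega$.

Let $O$ be the part of $U_i$ in layers of index at least $j_i$. By (6), $p(U_i\setminus O)\le128\lambda i$. The forest path from a node of $O$ reaches the belt $R_{j_i}$, possibly travels along it, and then moves to lower layers permanently.

Group the nodes of $O$ by the last node of this belt on their path, and call the groups *beads*. Each bead is connected, has population at most $\omega$, and meets the belt in an arc. So the beads are cyclically ordered, and consecutive beads are adjacent.

Put $\phi=\mu(O)/p(O)$ and $\nu=\mu-\phi p$. Then $\nu(O)=0$ and $|\nu|\le2p$. Put $x=p(U_i)-(i-1)P$. Both $x$ and $p(O)-x\ge(i-1)P-128\lambda i$ exceed $2\omega$.

Lay the beads around a circle as intervals with lengths equal to their populations, and spread $\nu$ uniformly within each bead. The average of $\nu$ over all arcs of length $x$ is zero, so some such arc has $\nu=0$. The value is piecewise linear in the arc's position, so we can find this arc in polynomial time.

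Its ends cut at most two beads, and no bead is cut twice. Including a cut bead and excluding it change $\nu$ in opposite directions, by at most $2\omega$. Hence we can choose a set $D_i$ of consecutive beads with
$$|p(D_i)-x|\le2\omega,\qquad e_i:=\nu(D_i),\qquad|e_i|\le4\omega,$$
and we may prescribe whether $e_i\ge0$ or $e_i\le0$.

The set $D_i$ is connected. A node of $U_i$ whose parent lies in a bead belongs to that bead, so all three properties hold for $U_{i-1}$. Finally let $D_1=U_1$. It is connected in $H$ by properties 1 and 2, since $R_0$ is connected in $H$. Every $D_i$ satisfies $|p(D_i)-P|\le4\omega$.

**Bounding the margins.** Let $\theta_i=\mu(U_i)/p(U_i)$, so that $\theta_k=0$. At step $i$ we have $p(U_i)\ge iP/2$, and so
$$|\theta_i-\phi|=\frac{|\nu(U_i\setminus O)|}{p(U_i)}\le\frac{512\lambda}P.$$
Thus $\mu(D_i)=\theta_i\,p(D_i)+e_i+e_i'$ with $|e_i'|\le1024\lambda$, and
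$$\theta_{i-1}=\theta_i-\frac{e_i+e_i'}{p(U_{i-1})}.$$

Choose the sign of $e_i$ opposite to that of $\sum_{l>i}e_l/p(U_{l-1})$. Each term of this sum has absolute value at most $8\omega/P$, so every partial sum does too. The terms $e_i'/p(U_{i-1})$ contribute at most $2048\lambda(1+\ln k)/P\le2\omega/P$ in total.

Therefore $|\theta_i|\le10\omega/P$ for all $i$. It follows that $|\mu(D_i)|\le20\omega+4\omega+\omega=25\omega$ for $i\ge2$, and $|\mu(D_1)|=|\theta_1|\,p(D_1)\le20\omega$. ∎

### A.3 Square Grids

Let $S$ be a set of cells in a $k\times k$ grid, and let $s=|N(S)|$. Then

$(*)$ *$S$ or its complement lies in the intersection of at most $s$ rows with at most $s$ columns.*

This is trivial if $s\ge k$. Otherwise the rows and columns avoiding $N(S)$ form a connected set, which lies entirely inside or entirely outside $S$.

**Thickness.** Suppose every cell has population at most $w\le\eta\rho^2/(3P)$, which is less than $\rho$. If $p(S)\le Q$, then $p(S)\le p(V\setminus S)$, and $(*)$ gives $p(S)\le ws^2$. So $p(S)^2\le Qws^2\le\rho^2s^2$, and $S$ is not a $\rho$-enclave. The grid is therefore thick.

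*Proof of Theorem 3.* Let $k$ be a large perfect square, and give cell $(a,b)$ population $1/\max\{a,b,\sqrt k\}$. Scaling by $2\cdot k!$ makes all vote counts below integral. The intersection of $s$ rows with $s$ columns has population at most $\sum_{j\le s}(2j-1)/j\le2s$. Also $k/2\le W\le2k$.

The corner $\max\{a,b\}\le k/8$ has population at most $k/4\le W/2$. Let all of it vote for Party A, and assign the remaining voters to the two parties so that the state is tied. Then $|m(S)|=|m(V\setminus S)|$ for every $S$, so $(*)$ gives $\sigma\le2$.

Take $d=\lceil4W/\ln k\rceil$. Then $P=\Theta(\log d)$, so $\sigma=O(P/\log d)$. Cell populations are at most $1/\sqrt k$, so the grid is thick for large $k$.

Every district of an $\eta$-valid plan has population below $(\ln k)/3$. A path from $(1,1)$ that leaves the corner visits every value of $\max\{a,b\}$ up to $k/8$. Its population is therefore at least
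$$\sum_{\sqrt k\le j\le k/8}\frac1j\ \ge\ \ln\frac{\sqrt k}8\ >\ \frac{\ln k}3$$
for large $k$. So the district containing $(1,1)$ stays inside the corner, and all its voters support Party A. ∎
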